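# Blind Selection of Heterogeneous Sensors Is Asymptotically Optimal for Random Fourier and Cosine Bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensor selection algorithms inspect the measurement matrix to decide which sensors to activate. We determine the asymptotic value of this inspection in a standard test model for heterogeneous networks. The measurement matrix consists of $K$ random columns of an $N\times N$ Fourier or cosine matrix, with $K\ge N^\alpha$ for a fixed $\alpha>0$, and $O(K)$ sensors are selected under class quotas. We prove a law of large numbers for the spectrum that holds for all selections at once. It follows that a blind selection, fixed before the columns are drawn, matches exhaustive search up to $o(K)$ in regularized mean squared error (MSE), and likewise in regularized log-determinant. For randomly assigned classes, uniformly random selection is asymptotically optimal for the log-determinant, and also for the MSE if the noise levels are equal. Unequal noise levels change the answer. For the discrete Fourier transform of even size, with $K$ proportional to $N$ and slack in every quota, a blind periodic rule then has strictly smaller MSE than random selection. With two suitable classes, its advantage exceeds any given factor.

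## I. Introduction

A large sensor network can often afford to operate only some of its sensors. In a heterogeneous sensor network (HSN), the sensors fall into classes with different noise levels, and a prescribed number must be taken from each class. Majumder, Pillai, and Mulleti [1] proposed a joint greedy selection (JGS) algorithm for this problem, with a weighted version of the frame potential of [2] as its cost. They tested it on matrices formed by random columns of the discrete cosine transform (DCT). Its MSE was several decibels below that of independent random selection (IRS), which ignores the matrix.

These experiments raise two questions. How much can any algorithm gain by looking at such a matrix? And does heterogeneity change the answer?

Worst-case theory does not settle them. For one class, there are general upper bounds on the MSE [3] and approximation algorithms [4]. Quotas that are large compared with the number of unknowns can be handled by the rounding method of [5]. Under arbitrary quotas, no useful approximation is possible unless P = NP [6].

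Random matrix theory treats sensors that are chosen independently of the frequencies. The limiting spectrum is known for random sensors [7], [8] and for certain fixed frames [9]. For fixed sampling schemes, Chen, Goldsmith, and Eldar [10] bound the capacity under an unknown spectral support. Haikin, Zamir, and Gavish [11] bound the moments of orders two to four of a random subframe and propose the same question for the inverse moment. Avron et al. [12] give a spectrum-blind sampling distribution whose sample size is optimal up to logarithmic factors.

None of these results gives the asymptotic performance of sensors chosen after the frequencies are known. The restricted isometry property [13] is uniform over selections, but in our regime it only bounds the largest eigenvalue up to logarithmic factors. A direct union bound also fails, since there can be many more selections than frequency sets.

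Our contributions are listed below. They hold in the asymptotic model of Section II, and all but the first assume randomly assigned classes.

- Every continuous spectral cost of sublinear growth is close to its mean, simultaneously for all selections and all noise levels of total precision $O(K)$ (Theorem 1). Hence some blind selection matches exhaustive search.
- We find the optimal regularized log-determinant of an HSN in closed form and show that IRS attains it (Theorem 2).
- With equal noise levels, IRS also minimizes the regularized MSE (Theorem 3).
- With unequal noise levels, IRS does not minimize it, and can lose an arbitrarily large factor to a blind periodic rule (Theorem 4). This is proved for the discrete Fourier transform (DFT) of suitable even sizes, with $K$ proportional to $N$ and slack in the quotas.
- With oversampling and weak regularization, this loss is bounded in terms of the spread of the noise levels (Theorem 5).

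Section II defines the model, and Section III recalls an averaging identity. Section IV states the main theorem, and Section V applies it to specific metrics. Section VI returns to the experiments of [1], and Section VII concludes. The longer proofs are in the appendices.

We write $X^H$ for the conjugate transpose, $\mathbf e_\xi$ for a standard basis vector, and $\|\cdot\|$ for the Euclidean or operator norm. The $j$-th elementary symmetric polynomial is $e_j$. For random quantities, $o(\cdot)$ is meant in probability, and "with high probability" means with probability tending to one.

## II. Problem Definition

Let $U$ be the unitary $N\times N$ DCT-II matrix or the normalized character table of an abelian group of order $N$. The latter includes the DFT in any dimension and the Walsh–Hadamard matrix. Rows are indexed by sites $x$ and columns by frequencies $\xi$. The *band* $\Omega$ is a uniformly random set of $K$ frequencies.

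Put $\beta=K/N$ and $V=\beta^{-1/2}U$, so that $|V_{x\xi}|^2\le 2/K$. The measurement matrix $A$ consists of the columns of $V$ in $\Omega$. The sensor at site $x$ observes the $x$-th entry of $A\mathbf c$ in independent noise, where $\mathbf c\in\mathbb C^K$ is unknown.

The sites are partitioned, independently of $\Omega$, into classes $\mathcal S_1,\dots,\mathcal S_L$ with sizes $N_i$ and noise variances $\sigma_i^2>0$. A feasible selection takes $M_i$ sites from $\mathcal S_i$, and $M=\sum_iM_i$. Its *pattern* $d\in[0,\infty)^N$ equals $\sigma_i^{-2}$ at the selected sites of $\mathcal S_i$ and zero elsewhere. Define
$$B(d)=V^H\operatorname{diag}(d)V,\qquad \Phi(d)=A^H\operatorname{diag}(d)A.$$
Thus $\Phi(d)$ is the principal submatrix $B(d)_\Omega$. The selection problem for a cost function $f$ is
$$\min_{d\text{ feasible}}\ \operatorname{tr}f(\Phi(d)).\tag{P}$$
The two main metrics are
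$$\mathrm{MSE}_t=\operatorname{tr}(tI+\Phi)^{-1},\qquad \mathrm{LD}_t=\log\det(tI+\Phi),$$
of which the second is maximized. For $t>0$, the first is the error of the best linear estimator when $\mathbf c$ has covariance $t^{-1}I$. For $t=0$, it is the weighted least-squares error.

Throughout, $N\to\infty$, $K\ge N^\alpha$ for a fixed $\alpha\in(0,1)$, and $\beta\to\beta_0\in[0,1)$. The numbers $L$ and $\sigma_i$ are fixed, $M_i/K\to\rho_i\in(0,\infty)$, and $\rho=\sum_i\rho_i$. A selection rule is *blind* if it does not depend on $\Omega$.

## III. Random Selection for Heterogeneous Sensors

IRS draws a uniformly random $M_i$-subset of each class. If the partition is itself uniformly random, as in the experiments of [1], then the IRS pattern is a uniformly random rearrangement of a fixed vector.

The matrix $H=tI+B(d)$ has eigenvalues $h_x=t+d_x/\beta$. Their multiset is the same for all feasible patterns. Define
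$$J(t)=\log\frac{e_K(h)}{\binom NK},\qquad\text{so that}\qquad J'(t)=(N-K+1)\frac{e_{K-1}(h)}{e_K(h)}.\tag{1}$$
The next lemma is the averaging argument behind volume sampling [3], [4] and the capacity bound of [10].

**Lemma 1.** *The mean of $\det(tI+\Phi(d))$ equals $e^{J(t)}$ when $d$ is fixed and $\Omega$ is uniform. The same holds when $\Omega$ is fixed and $d$ is uniformly rearranged.*

*Proof.* The principal minors of $H$ of order $K$ sum to $e_K(h)$, which gives the first claim. By the Cauchy–Binet formula,
$$\det H_\Omega=\sum_{|S|=K}|\det U_{S,\Omega}|^2\prod_{x\in S}h_x.$$
The coefficients sum to one, which gives the second claim. ∎

As a polynomial in $t$, $e_K(h)$ is a multiple of a higher derivative of $\prod_x(t+d_x/\beta)$. Its $K$ roots are therefore real and nonpositive, and
$$-K/t^2\le J''(t)\le0.\tag{2}$$

## IV. Blind Selection for Heterogeneous Sensor Networks

### A. Performance Guarantee

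**Theorem 1.** *Fix $C>0$ and a continuous $f:[0,\infty)\to\mathbb R$ with $f(\lambda)=o(\lambda)$ as $\lambda\to\infty$. In the model of Section II,*
$$\mathbb E\ \sup_{d\ge0,\ \sum_xd_x\le CK}\big|\operatorname{tr}f(\Phi(d))-\mathbb E\operatorname{tr}f(\Phi(d))\big|=o(K).$$
*This remains true if the inner expectation is computed with a Bernoulli band, which contains each frequency independently with probability $\beta$.*

The proof is in Appendix A. The supremum allows both the positions and the noise levels of the sensors to depend on $\Omega$.

**Corollary 1.** *Let $f$ be as in Theorem 1, and fix any partition into classes.*

1. *A feasible pattern that minimizes $\mathbb E\operatorname{tr}f(\Phi(d))$ is blind, and its cost is within $o(K)$ of the optimum of (P).*
2. *Run any selection algorithm on a band $\Omega$. The cost of its output on $\Omega$ differs by $o(K)$ from the cost of the same output on an independent band.*

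*Proof.* By Theorem 1, all feasible patterns simultaneously have cost within $o(K)$ of their means, on either band. ∎

### B. Analysis of the Guarantee

Theorem 1 does not say that all selections perform equally well. Periodic patterns cause aliasing, and their mean costs differ from those of random patterns. The theorem says that whatever a selection achieves on its own band, it also achieves on almost every other band.

The proof has three ingredients. An inequality of Pisier's type [14], [15] reduces the problem to covering the gradients of the cost with respect to the band. Maurey's empirical method, familiar from [13], replaces each pattern by a small random sample of its sites. This replacement is accurate only if no choice of patterns can focus many frequencies onto individual sites. We exclude such focusing by applying the same covering argument inductively to a functional that measures it.

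## V. Optimal Performance for Specific Metrics

In this section, the partition into classes of the given sizes is uniformly random.

### A. Optimality of Random Selection for the Log-Determinant

**Theorem 2.** *For every fixed $t>0$, the maximum of $\mathrm{LD}_t$ over feasible selections is $J(t)+o(K)$. IRS satisfies*
$$\mathrm{LD}_t=J(t)+o(K),\qquad \mathrm{MSE}_t=J'(t)+o(K).$$

*Proof.* By Lemma 1 and Jensen's inequality, every fixed rearrangement of a feasible pattern has $\mathbb E\,\mathrm{LD}_t\le J(t)$. By Theorem 1, there is $\epsilon_N\to0$ such that, with high probability, all rearrangements have $\mathrm{LD}_t\le J(t)+\epsilon_NK$.

Fix such a band, and let $X$ be the value of $\mathrm{LD}_t$ for a uniform rearrangement. Since $\mathbb Ee^X=e^{J(t)}$,
$$\mathbb P\big(X\ge J(t)-\log2\big)\ge\tfrac12e^{-\epsilon_NK}.$$
Exchanging two entries of the pattern changes $X$ by $O(1)$. Revealing the $M$ sensor positions in turn, Azuma's inequality gives $\mathbb P(|X-\mathbb EX|\ge a)\le2e^{-ca^2/K}$ for some $c>0$. The two bounds force $\mathbb EX\ge J(t)-o(K)$. Hence $X=J(t)+o(K)$.

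Finally, $\mathrm{MSE}_t$ is the derivative of $\mathrm{LD}_t$, whose second derivative also obeys (2). Comparing difference quotients between $t$ and $t+\epsilon$ gives $|\mathrm{MSE}_t-J'(t)|\le\epsilon K/t^2+o(K)$ for every fixed $\epsilon>0$. ∎

### B. The MSE with Equal Noise Levels

**Theorem 3.** *Suppose that all $\sigma_i$ equal $\sigma$. For every fixed $t>0$, the minimum of $\mathrm{MSE}_t$ over feasible selections is $J'(t)+o(K)$, so IRS is asymptotically optimal. If $L=1$ and $\rho>1$, then also*
$$\min\mathrm{MSE}_0=\Big(\sigma^2\,\frac{1-\beta_0}{\rho-1}+o(1)\Big)K.$$

The proof is in Appendix B. The last value is the upper bound of Avron and Boutsidis [3], which holds for every matrix with $A^HA=\beta^{-1}I$. A typical Fourier or cosine band is thus asymptotically a worst case for least-squares selection.

### C. The MSE with Unequal Noise Levels

**Theorem 4.** *Let $U$ be the DFT of $\mathbb Z_N$, and fix $t>0$.*

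1. *Suppose that $N$ is even, $\beta_0>0$, $\limsup M_i/N_i<1$ for all $i$, and two of the $\sigma_i$ differ. Then there are $c>0$ and a blind rule with $\mathrm{MSE}_t\le(1-c)J'(t)$ with high probability.*
2. *For each prime $p\ge5$, there are two-class networks with $4p\mid N$, $\beta=1/4$, and $1<\sigma_2^2/\sigma_1^2\le4p^216^p$ in which a blind rule has $\mathrm{MSE}_t\le(5/p+o(1))J'(t)$.*

The proof is in Appendix C. Both rules split each quota among the residue classes of the sites, modulo $2$ or $p$, and select at random within each residue class.

Under the size and slack assumptions of part 1, Theorems 2–4 give a dichotomy: **random selection asymptotically minimizes the regularized MSE if and only if the noise levels are equal.** A large gain, however, needs widely spread noise levels. Define
$$\bar v=\frac1\rho\sum_i\rho_i\sigma_i^2,\qquad \bar w=\frac1\rho\sum_i\rho_i\sigma_i^{-2}.$$

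**Theorem 5.** *Let $U$ be any of the matrices of Section II, and let $\rho>1$. For every $\epsilon>0$ there is $t_0>0$ such that, for each fixed $t\in(0,t_0]$, with high probability*
$$J'(t)\le(1+\epsilon)\,\bar v\,\bar w\min_{d\text{ feasible}}\mathrm{MSE}_t.$$

The proof is in Appendix B.

## VI. Comparison with Reported Experiments

The large DCT experiment of [1] has $N=200$, $K=30$, and quotas $(10,10,10,60,10)$. It reports gains of 4–8 dB for JGS over its baselines, which include IRS. In its least heterogeneous setting, the five signal-to-noise ratios are equally spaced from 40 dB down to 35 dB.

For noise variances in these ratios, $\bar v\bar w\approx1.11$. Suppose the network grows in the same proportions and then $t\to0$. Theorem 5 limits the gain of every algorithm over IRS to about 0.45 dB. For wider noise ranges a larger gain is not excluded, but by Corollary 1 a blind selection can match it. These are limiting statements about the regularized error, so they do not conflict with least-squares measurements at $N=200$.

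## VII. Conclusion

For random Fourier and cosine bands of polynomial size, knowing the band does not improve the regularized MSE or log-determinant to first order. In a homogeneous network, random selection is optimal for both. In an HSN it remains optimal for the log-determinant, while the MSE can be reduced by arranging the classes periodically.

We have not found a formula or an efficient algorithm for the best blind MSE of a general HSN. Our statements about blind rules also require $t>0$, because Theorem 1 does not control a vanishing fraction of very small eigenvalues.

## Appendix A: Proof of Theorem 1

Until the last step, the band is Bernoulli. Let $b$ be its indicator vector, and put $G=\operatorname{diag}(b)$ and
$$\mathcal D=\Big\{d\in[0,1]^N:\sum_xd_x\le K\Big\}.$$
A *word* of length $k$ is a product $Y=GB_k\cdots GB_1$ of *letters* $B_j=B(d_j)$ with $d_j\in\mathcal D$. The empty word is $I$. We write $a\lesssim a'$ for $a\le C(\log N)^Ca'$, where $C$ depends only on $\alpha$, $k$, and the exponent $q$ below.

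For a function $F$ of bits, $\partial_\xi F$ is its value with bit $\xi$ set to one minus its value with that bit set to zero. The first lemma is a version of Pisier's inequality [14], [15] for biased bits.

**Lemma 2.** *Let $b,b'$ be independent vectors of $n$ independent Bernoulli($\beta$) bits, and let $\varepsilon_\xi$ be independent uniform signs. For any bounded family of functions $F:\{0,1\}^n\to\mathbb C$,*
$$\mathbb E\sup_F|F(b)-\mathbb EF|\le2(1+\log n)\,\mathbb E\sup_F\Big|\sum_\xi\varepsilon_\xi b'_\xi\,\partial_\xi F(b)\Big|.$$

*Proof.* Let $S$ contain each index independently with probability $\theta$, and obtain $z$ from $b$ by resampling the bits in $S$. Integrating the gradient of the multilinear extension of $F$ along the segment from $\beta\mathbf 1$ to $b$ gives
$$F(b)-\mathbb EF=\int_0^1\frac1\theta\,\mathbb E\Big[\sum_{\xi\in S}(b_\xi-\beta)\partial_\xi F(z)\,\Big|\,b\Big]d\theta.$$
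Here we used that $\partial_\xi F(z)$ does not depend on $z_\xi$.

Put $w=\mathbb E\sup_F|\sum_\xi(b'_\xi-\beta)\partial_\xi F(b)|$. Given $S$, the vector $z$ has the law of $b$ and is independent of $(b_\xi)_{\xi\in S}$. By Jensen's inequality, the expected supremum of the modulus of the sum over $S$ is at most $w$. It is zero if $S$ is empty. So the left side of the lemma is at most
$$w\int_0^1\frac{\min(1,n\theta)}{\theta}\,d\theta=(1+\log n)w.$$
Symmetrization in $b'$ finishes the proof. ∎

**Lemma 3.** *For a word $Y$ with fixed letters and an even integer $q\ge2$, every entry of $VY$ satisfies $\mathbb E|(VY)_{x\omega}|^q\lesssim K^{-q/2}$.*

*Proof.* If all but one of the sites $x_1,y_1,\dots,x_s,y_s$ are fixed, then summing over the remaining one gives
$$\sum\Big|\sum_\xi\prod_{j=1}^sU_{x_j\xi}\overline{U_{y_j\xi}}\Big|=O_s(N^{1-s}\log N).\tag{3}$$
For characters, this follows from orthogonality. For the DCT, a product of $2s$ factors $\cos(\pi(x+\frac12)\xi/N)$ is an average of terms $\cos(\pi m\xi/N)$, where $m$ is a signed sum of the $2s$ half-integers. The sum of such a term over $\xi$ is $O(N/(1+\operatorname{dist}(m,2N\mathbb Z)))$, including the correction at $\xi=0$. As one site varies, $m$ runs through distinct residues modulo $2N$. This gives (3).

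Let $P=VGV^H$. The $s$-th cumulant of a bit is $O_s(\beta)$. By (3), the joint cumulant of $s$ entries of $P$ or $\overline P$, summed in modulus over one site, is $\lesssim K^{1-s}$.

Now expand the $q$-th absolute power of an entry of
$$VY=P\operatorname{diag}(d_k)\cdots P\operatorname{diag}(d_1)V.$$
We obtain a sum over $q$ paths of $k$ edges, all starting at $x$. Each edge carries an entry of $P$ or $\overline P$. Its endpoint is a summation variable, weighted by one of the $d_j$. The final factors from $V$ contribute at most $(2/K)^{q/2}$.

Write the expectation as a sum, over partitions of the edges, of products of cumulants. Order the edges path by path, and sum out their endpoints in reverse order. The last edge of a block of size $s$ removes the cumulant of that block at a cost $\lesssim K^{1-s}$. Each of its other $s-1$ edges costs $\sum_xd_{j,x}\le K$. Every block therefore contributes $\lesssim1$. ∎

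**Lemma 4.** *Let $\Gamma$ be a union of four independent Bernoulli bands. Except with probability smaller than any fixed power of $1/N$, we have $|\Gamma|\le8K$ and*
$$\sum_xd_x|(Vv)_x|^2\lesssim\|v\|^2,\qquad \|Vv\|_r\lesssim\|v\|\tag{4}$$
*for all $v$ supported on $\Gamma$, all $d\in\mathcal D$, and all $r\in[2/\alpha,\infty]$.*

*Proof.* The size bound is Chernoff's inequality. We use the following consequence of the restricted isometry theorem [13], [16, Theorem 12.31]. Draw $m$ independent uniform columns of a unitary matrix whose entries have modulus at most $\sqrt{2/N}$. With probability at least $1-N^{-\log^3N}$, every submatrix on these columns and at most $cm/\log^4N$ rows has squared norm at most $2m/N$. Here $c>0$ is absolute.

For $\beta\le1/2$, the set $\Gamma$ is the set of values of a Poisson number of uniform draws, with mean $-4N\log(1-\beta)\le8K$. Outside an event of probability $e^{-cK}$, it lies among the first $m=16K$ draws. Splitting a set $T$ of at most $K$ rows into $O(\log^4N)$ pieces gives $\|V_{T,\Gamma}\|\lesssim1$. For $\beta>1/2$, this is trivial.

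Every $d\in\mathcal D$ is a convex combination of indicators of such sets, which proves the first bound in (4). The $K$ largest entries of $Vv$ have Euclidean norm $\lesssim\|v\|$, so all other entries are $\lesssim K^{-1/2}\|v\|$. Since $N^{1/r}\le K^{1/2}$, the second bound follows. ∎

**Lemma 5.** *Let $\Omega^0$ be an independent Bernoulli band. For each $k\ge0$ there is $c>0$ such that, with suprema over all words of length $k$,*
$$\mathbb E\sup_Y\sum_{\omega\in\Omega^0}\|VY\mathbf e_\omega\|_\infty\lesssim K^{1-c},\tag{5}$$
$$\mathbb E\sup_Y|\operatorname{tr}Y-\mathbb E\operatorname{tr}Y|\lesssim K^{1-c}.\tag{6}$$

*Proof.* Both statements hold for $k=0$. Let $k\ge1$, and assume (5) for shorter words. Fix an even $q\ge2+2/\alpha$. Let $b^0$ be the indicator of $\Omega^0$, and put
$$W=VY,\qquad F_Y(b,b^0)=\sum_\omega b^0_\omega\|W\mathbf e_\omega\|_q^q.$$
Lemma 3 gives $\mathbb EF_Y\lesssim NK^{1-q/2}\le1$. The sum in (5) is at most $|\Omega^0|^{1-1/q}F_Y^{1/q}$. By Hölder's inequality, it suffices to prove a bound of the form (6) for both families $\{F_Y\}$ and $\{\operatorname{tr}Y\}$.

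Apply Lemma 2 to the $2N$ bits $(b,b^0)$, and condition on these bits and their independent copies. Let $\Gamma'$ be the union of $\Omega^0$ and the two copied bands, and let $\Gamma=\Omega\cup\Gamma'$. All quantities are bounded by a power of $N$, so we may assume the conclusion of Lemma 4. From now on, restrict all frequency indices to $\Gamma$. Every letter then has norm $\lesssim1$, and every row of $V$ has norm at most $4$.

For either family, let $g_Y$ be the vector of derivatives at the bits whose copies equal one. It has at most $16K$ entries. We must bound $\mathbb E_\varepsilon\sup_Y|\langle\varepsilon,g_Y\rangle|$.

Let $\Lambda$ be the supremum of $\sum_{\xi\in\Gamma'}\|VY'\mathbf e_\xi\|_\infty$ over all words $Y'$ shorter than $k$. The three bands forming $\Gamma'$ are independent of $b$, so $\mathbb E\Lambda\lesssim K^{1-c}$ by induction. For the given letters $B_1,\dots,B_k$, let $a_\xi$ be the largest value of $\|VY'\mathbf e_\xi\|_\infty$ over the finitely many shorter words in these letters. Then
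$$a_\xi\lesssim1,\qquad\sum_{\xi\in\Gamma'}a_\xi\lesssim\Lambda.$$

*Step 1: The derivatives.* A *loop* at $\xi$ is an entry $(B_{i_1}GB_{i_2}\cdots GB_{i_m})_{\xi\xi}$ with distinct indices $i_1,\dots,i_m$. Its modulus is $\lesssim1$. Flipping $b_\xi$ replaces $G$ by $G+s\,\mathbf e_\xi\mathbf e_\xi^H$, where $s=1-2b_\xi$. Expanding shows that $\partial_\xi\operatorname{tr}Y$ is a signed sum of products of loops. It also shows that $W$ changes by
$$\Delta=\sum_{\varnothing\ne S\subseteq\{1,\dots,k\}}s^{|S|}\pi_S\,(VY_j\mathbf e_\xi)(\mathbf e_\xi^HR_i).$$
Here $i=\min S$, $j=\max S$, $Y_j=GB_k\cdots GB_{j+1}$, and $R_i=B_iG\cdots GB_1$. The scalar $\pi_S$ is a product of loops at $\xi$.

Put $\Psi_{x\omega}=b^0_\omega|W_{x\omega}|^{q-2}W_{x\omega}$ and $Z=\Psi^HV$. The part of $\partial_\xi F_Y$ that is linear in $\Delta$ is
$$D_\xi=sq\operatorname{Re}\sum_Ss^{|S|}\pi_S\,(R_iZY_j)_{\xi\xi}.$$
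By Taylor's theorem,
$$|\partial_\xi F_Y-D_\xi|\lesssim\sum_{x,\omega}\big(|W_{x\omega}|^{q-2}+|(W+\Delta)_{x\omega}|^{q-2}\big)|\Delta_{x\omega}|^2\lesssim a_\xi^2\lesssim a_\xi.$$
For the second inequality, use $|\Delta_{x\omega}|\lesssim a_\xi\sum_i|(R_i)_{\xi\omega}|$, sum over $x$ by (4) with $r=q-2$, and then sum over $\omega$. The derivative of $F_Y$ with respect to $b^0_\omega$ is $\|W\mathbf e_\omega\|_q^q$.

Every column of $\Psi$ has absolute sum $\lesssim1$, by (4). So does every row, because the rows of $W$ have Euclidean norm $\lesssim1$. The row sums $r_x=\sum_\omega|\Psi_{x\omega}|$ thus satisfy $r_x\lesssim1$ and $\sum_xr_x\lesssim K$. By Cauchy–Schwarz and (4),
$$|u^HZv|^2\le\Big(\sum_{x,\omega}|\Psi_{x\omega}||u_\omega|^2\Big)\Big(\sum_xr_x|(Vv)_x|^2\Big)\lesssim\|u\|^2\|v\|^2.$$
Hence $\|Z\|\lesssim1$, and $\|g_Y\|_\infty\lesssim1$ for both families.

*Step 2: Sampling the patterns.* Let $K^{-1/4}\le\delta\le1/2$. Independently for all $j$ and $x$, set $\tilde d_{j,x}=1/\delta$ with probability $\delta d_{j,x}$, and set it to zero otherwise. A tilde will mean that every $d_j$ is replaced by $\tilde d_j$. With probability $1-o(1)$, each $\tilde d_j$ has at most $2\delta K$ nonzero entries. Then $\delta\tilde d_j\in\mathcal D$ and $\|\tilde B_j\|\lesssim\delta^{-1}$.

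Let $u,v$ be supported on $\Gamma$ and independent of $\tilde d_j$. Then
$$u^H(\tilde B_j-B_j)v=\sum_x(\tilde d_{j,x}-d_{j,x})\overline{(Vu)_x}(Vv)_x$$
is a sum of independent centered terms. By (4), each term is $\lesssim\delta^{-1}\|u\|\|Vv\|_\infty$, and the variance is $\lesssim\delta^{-1}\|u\|^2\|Vv\|_\infty^2$. Bernstein's inequality gives, with probability at least $1-N^{-10}$,
$$|u^H(\tilde B_j-B_j)v|\lesssim\delta^{-1}\|u\|\,\|Vv\|_\infty.\tag{7}$$
The roles of $u$ and $v$ can be exchanged. We use (7) for $O(N^2)$ pairs, so some outcome satisfies all these bounds and the support bounds. For that outcome and all $\xi\in\Gamma'$, we claim that
$$|\tilde\pi-\pi|,\qquad\|(\tilde W-W)\mathbf e_\xi\|_\infty,\qquad|(\tilde R_iZ\tilde Y_j-R_iZY_j)_{\xi\xi}|\quad\text{are all}\ \lesssim\delta^{-k}a_\xi,\tag{8}$$
where $\pi$ is any loop at $\xi$ and $i\le j$.

For the first two quantities, replace the letters one at a time, from left to right. The vector to the right of the current letter is $Y'\mathbf e_\xi$, where $Y'$ is a shorter word in the original letters. So (7) applies with $\|Vv\|_\infty\le a_\xi$.

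For the third, treat the letters of $Y_j$ in the same way. Then replace those of $R_i$ from right to left. When $B_l$ is replaced, the vector on its left is $GB_{l+1}\cdots GB_i\mathbf e_\xi$, which again has the required form. No letter occurs twice, and $Z$ is not random here. This gives the independence needed in (7), and proves (8).

It remains to replace $Z$ by $\tilde Z$. By Cauchy–Schwarz in $\xi$, followed by (4) and (8),
$$\begin{aligned}\sum_{\xi\in\Gamma'}\big|(\tilde R_i(\tilde\Psi-\Psi)^HV\tilde Y_j)_{\xi\xi}\big|&\lesssim\delta^{-k}\sum_{x,\omega}|\tilde\Psi_{x\omega}-\Psi_{x\omega}|\\&\lesssim\delta^{-k}\sum_{\omega\in\Omega^0}\|(\tilde W-W)\mathbf e_\omega\|_\infty\sum_x\big(|W_{x\omega}|^{q-2}+|\tilde W_{x\omega}|^{q-2}\big)\\&\lesssim\delta^{-kq}\Lambda.\end{aligned}$$
In the same way, $\big|\|\tilde W\mathbf e_\omega\|_q^q-\|W\mathbf e_\omega\|_q^q\big|\lesssim\delta^{-kq}a_\omega$ for $\omega\in\Gamma'$.

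Form $\tilde g_Y$ by evaluating the expressions of Step 1 at the sampled patterns, with $D_\xi$ in place of $\partial_\xi F_Y$. We have shown that
$$\|g_Y-\tilde g_Y\|_1\lesssim\delta^{-C'}\Lambda$$
for a constant $C'=C'(k,q)\ge1$.

*Step 3: Counting.* Given the four bands, $\tilde g_Y$ is determined by the sampled patterns. These take at most $(N+1)^{2k\delta K}$ values. So the vectors $g_Y$ fall into that many groups, each of $\ell_1$-diameter $\lesssim\delta^{-C'}\Lambda$.

Choose one member of each group. Each has Euclidean norm $\lesssim\sqrt K$. The maximal inequality for finitely many Rademacher sums gives
$$\mathbb E_\varepsilon\sup_Y|\langle\varepsilon,g_Y\rangle|\lesssim\delta^{-C'}\Lambda+K\sqrt\delta.$$
Take expectations, and choose $\delta=K^{-c'}$ with $c'=\min\{1/4,\,c/(2C')\}$. This completes the induction. ∎

*Proof of Theorem 1.* For $d\in\mathcal D$, let $\mu_d$ place mass $1/K$ at each eigenvalue of $\Phi(d)$, and let $\bar\mu_d=\mathbb E\mu_d$. By (6) with equal letters, and since $|\Omega|/K\to1$, every fixed moment of $\mu_d-\bar\mu_d$ tends to zero in probability, uniformly in $d$.

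The nonzero eigenvalues of $\Phi(d)$ are those of $\sum_\xi X_\xi$, where $X_\xi=b_\xi v_\xi v_\xi^H$ and $v_\xi=\operatorname{diag}(d)^{1/2}V\mathbf e_\xi$. Since $\|v_\xi\|^2\le2$, we have $\log\mathbb Ee^{X_\xi}\preceq4\beta v_\xi v_\xi^H$. These bounds sum to $4\operatorname{diag}(d)$. For independent Hermitian matrices, [17, Lemma 3.4] states that
$$\mathbb E\operatorname{tr}\exp\Big(\sum_\xi X_\xi\Big)\le\operatorname{tr}\exp\Big(\sum_\xi\log\mathbb Ee^{X_\xi}\Big).$$
Subtracting $N$ from both sides gives $\int(e^\lambda-1)\,d\bar\mu_d\le e^4$.

Every sequence of probability measures with this bound has a subsequence that converges weakly and in all moments, and the limit is determined by its moments. The method of moments therefore gives
$$\sup_{d\in\mathcal D}\Big|\int f\,d\mu_d-\int f\,d\bar\mu_d\Big|\to0$$
for each smooth, compactly supported $f$. The convergence holds in probability and, by uniform integrability, in mean.

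For such $f$, eigenvalue interlacing shows that $\operatorname{tr}f$ changes by $O_f(r)$ under a perturbation of rank $r$, or when $r$ frequencies are added or removed. Given $d\ge0$ with $\sum_xd_x\le CK$, set its entries above $R\ge C$ to zero. This is a perturbation of rank at most $CK/R$, and the result lies in $R\mathcal D$. Letting $N\to\infty$ and then $R\to\infty$ extends the conclusion to all such $d$.

A Bernoulli band can be coupled to a uniform $K$-subset with expected symmetric difference at most $\sqrt K$. This transfers the conclusion to the original model, with either choice of inner expectation.

Finally, a general $f$ is within $\epsilon(1+\lambda)$ of a smooth, compactly supported function. Since $\operatorname{tr}\Phi(d)\le2C|\Omega|$, the resulting error has mean $O(\epsilon K)$. ∎

## Appendix B: Proofs of Theorems 3 and 5

Fix a feasible pattern and $t>0$, and let the band be Bernoulli. Put $\mathcal E=\mathbb E\,\mathrm{MSE}_t$. By Theorem 1, a lower bound on $\mathcal E$ that holds for all feasible patterns also holds for the optimum, up to $o(K)$.

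Let $a_\xi=H^{1/2}\mathbf e_\xi$, and let $\Pi$ be the orthogonal projector onto the span of $\{a_\xi:\xi\in\Omega\}$. Then $\mathbb E\operatorname{tr}\Pi=K$ and $\mathcal E=\mathbb E\operatorname{tr}(H^{-1}\Pi)$.

**Lemma 6.** *For every fixed Hermitian matrix $X$,*
$$(\mathbb E\operatorname{tr}X\Pi)^2\le\frac\beta{1-\beta}\,\mathcal E\cdot\mathbb E\operatorname{tr}\big((I-\Pi)XHX\big).$$

*Proof.* Let $r_\xi$ be the component of $a_\xi$ orthogonal to $\{a_\omega:\omega\in\Omega\setminus\{\xi\}\}$, and put $u_\xi=r_\xi/\|r_\xi\|^2$. This vector is independent of whether $\xi\in\Omega$. The vectors $u_\xi$ with $\xi\in\Omega$ form the dual basis, so
$$\Pi=\sum_{\xi\in\Omega}u_\xi a_\xi^H,\qquad\mathrm{MSE}_t=\sum_{\xi\in\Omega}\|u_\xi\|^2.$$
By independence,
$$\mathbb E\operatorname{tr}X\Pi=\frac\beta{1-\beta}\,\mathbb E\sum_{\xi\notin\Omega}a_\xi^HX(I-\Pi)u_\xi,\qquad\mathbb E\sum_{\xi\notin\Omega}\|u_\xi\|^2=\frac{1-\beta}\beta\,\mathcal E.$$
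Apply Cauchy–Schwarz, and use $\sum_\xi a_\xi a_\xi^H=H$. ∎

*Proof of Theorem 5.* Let $\ell_x\in[0,1)$ be the diagonal entries of $U(\mathbb E\Pi)U^H$. Then $\sum_x\ell_x=K$ and $\mathcal E=\sum_x\ell_x/h_x$. Let $K'$ be the sum of $\ell_x$ over the selected sites. The other sites have $h_x=t$, so $K'\ge K-t\mathcal E\ge0$.

Take $X=U^H\operatorname{diag}(y)U$, where $y_x=(1-\ell_x)^{-1/2}$ at selected sites and $y_x=0$ elsewhere. Lemma 6 and the convexity of $\ell/\sqrt{1-\ell}$ give
$$\frac{K'^2}{1-K'/M}\le\frac{\mathcal E}{1-\beta}\,M\big(\bar w+\beta t+o(1)\big).$$
Put $m_0=(1-\beta_0)/((\rho-1)\bar w)$. If $\mathcal E\le m_0K$, then $K'\ge(1-tm_0)K$, and we substitute this in the last inequality. In either case,
$$\mathcal E\ge(1-O(t)-o(1))\,m_0K.\tag{9}$$

On the other hand, let $v$ list the variances of the $M$ selected sensors. By (1), (2), and Newton's inequalities,
$$J'(t)\le J'(0)=\beta(N-K+1)\frac{e_{M-K+1}(v)}{e_{M-K}(v)}\le\Big(\frac{(1-\beta_0)\bar v}{\rho-1}+o(1)\Big)K.\tag{10}$$
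Combining (9) and (10) proves the theorem. ∎

*Proof of Theorem 3.* The eigenvalues of $H$ take only the values $a=t$ and $a'=t+1/(\beta\sigma^2)$. Thus $H=(a+a')I-aa'H^{-1}$. Lemma 6 with $X=I$ gives
$$\psi(\mathcal E)\le\operatorname{tr}H-(a+a')K,\qquad\text{where }\ \psi(z)=\frac{K(N-K)}z-aa'z.$$

The polynomial $P(z)=\prod_x(1+h_xz)$ satisfies
$$(1+az)(1+a'z)P'(z)=(\operatorname{tr}H+Naa'z)P(z).$$
Comparing coefficients of $z^K$ yields
$$(K+1)\frac{e_{K+1}(h)}{e_K(h)}-aa'J'(t)=\operatorname{tr}H-(a+a')K.$$
By Newton's inequality, the first term is at most $K(N-K)/J'(t)$. Hence $\psi(J'(t))\ge\psi(\mathcal E)$. Since $\psi$ is decreasing, $\mathcal E\ge J'(t)$. Theorems 1 and 2 now give the first assertion.

For the second, $\mathrm{MSE}_0\ge\mathrm{MSE}_t$, so (9) with $t\to0$ gives the lower bound. When $L=1$, all rearrangements are feasible. Differentiating Lemma 1 at $t=0$ shows that their averages satisfy
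$$\mathbb E\operatorname{tr}\operatorname{adj}\Phi=J'(0)\,\mathbb E\det\Phi,\qquad\mathbb E\det\Phi>0.$$
Some selection therefore has $\operatorname{tr}\Phi^{-1}\le J'(0)$, and (10) gives the upper bound. ∎

## Appendix C: Proof of Theorem 4

Here $U$ is the DFT, and we write $\beta$ for $\beta_0>0$. Let $\phi(u)=u/(1+u)$. We compare a random pattern with a periodic effective medium, following the idea of the coherent potential approximation [18].

Fix $p$ dividing $N$ and $g\in(0,\infty)^{\mathbb Z_p}$. Let $F_S$ consist of a Bernoulli($\beta$) subset $S$ of the columns of the $p\times p$ DFT. Let $\ell_r\in(0,1)$ be the mean of the $r$-th diagonal entry of the orthogonal projector onto the range of $\operatorname{diag}(g)^{1/2}F_S$. Define
$$q_r=\frac{\ell_r}{g_r},\qquad s_r=\frac{q_r}{1-\ell_r},\qquad\text{so that }\ \phi(s_rg_r)=\ell_r.$$

**Lemma 7.** *Suppose the $h_x$ lie in a fixed finite subset of $(0,\infty)$. Suppose they are arranged uniformly at random within the residue classes modulo $p$, independently of $\Omega$, with limiting empirical distribution $\nu_r$ in class $r$. If*
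$$\int\phi(s_rh)\,d\nu_r(h)=\ell_r\quad\text{for all }r,\tag{11}$$
*then $\mathrm{MSE}_t/N\to p^{-1}\sum_rq_r$ in probability.*

*Proof.* Changing one $h_x$ or one frequency changes $\operatorname{tr}H_\Omega^{-1}$ by $O(1)$. After $o(N)$ changes, we may assume that the band is Bernoulli and that the $h_x$ are independent with laws $\nu_r$. By the bounded differences inequality, it suffices to compute the mean.

Extend $g$, $q$, $\ell$, and $s$ periodically. Put $H_0=U^H\operatorname{diag}(g)U$, and let $R_0$ be the inverse of $(H_0)_\Omega$, padded with zeros. It is block diagonal, with independent bounded blocks on the frequency cosets $\xi+(N/p)\mathbb Z$. The law of $S$ is shift invariant, so the mean of each block is circulant. Hence
$$Q:=\mathbb ER_0=U^H\operatorname{diag}(q)U.$$
Put $Z=R_0-Q$ and
$$\tau_x=\frac{h_x-g_x}{1+q_x(h_x-g_x)},\qquad T=U^H\operatorname{diag}(\tau)U.$$
We have $1-q_x\tau_x=1/((1-\ell_x)(1+s_xh_x))>0$. Condition (11) thus says that $\mathbb E\tau_x=0$. Every entry of $T$ is then $O(N^{-1/2})$ in each fixed $L^j$ norm.

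Define $h_x(z)=g_x+z\tau_x/(1-zq_x\tau_x)$. As $z$ runs over $[0,1]$, this moves monotonically from $g_x$ to $h_x$. Its real part is therefore bounded away from zero on a fixed connected complex neighborhood of $[0,1]$. Let $H(z)=U^H\operatorname{diag}(h(z))U$, and let $R(z)$ be the padded inverse of $H(z)_\Omega$. Then $R(z)$ is analytic and uniformly bounded on this neighborhood.

For small $z$,
$$\begin{aligned}R(z)&=R_0\big(I+(H(z)-H_0)R_0\big)^{-1}=R_0(I+zTZ)^{-1}(I-zTQ)\\&=R_0+\sum_{j\ge1}(-z)^jR_0T(ZT)^{j-1}R_0.\end{aligned}$$
Expand $\mathbb E\operatorname{tr}(R_0^2T(ZT)^{j-1})$ in entries. A term involves $j$ blocks, counted with repetition. It vanishes unless each block carrying a factor $Z$ occurs at least twice. So $O(N^{(j+1)/2})$ terms survive, and each is $O(N^{-j/2})$.

Every nonconstant Taylor coefficient of $\mathbb E\operatorname{tr}R(z)/N$ therefore tends to zero. By Montel's theorem and the identity theorem, its value at $z=1$ tends to $\operatorname{tr}Q/N=p^{-1}\sum_rq_r$. ∎

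*Proof of part 1.* Let $\nu$ be the limiting empirical distribution of the $h_x$. It has at least three atoms: the value $t$, and the values belonging to two classes with different noise levels. Put $P(s)=\int\phi(sh)\,d\nu$, and let $s^*$ solve $P(s^*)=\beta$. Lemma 7 with $p=1$ and Theorem 2 give $J'(t)/N\to(1-\beta)s^*$.

Now take $p=2$, label the residues by $\pm$, and let $g_\pm=\bar g(1\pm\theta)$ for a small $\theta>0$. Considering the cases $|S|=2$ and $|S|=1$ gives
$$\ell_\pm=\beta^2+2\beta(1-\beta)\frac{g_\pm}{g_++g_-}=\beta\pm\beta(1-\beta)\theta,$$
$$\frac1{s_\pm}=\frac{(1-\beta)\bar g}\beta\Big(1-\frac{\beta\theta^2}{1\pm(1-\beta)\theta}\Big).$$
Choose $\bar g$ so that $(s_++s_-)/2=s^*-\theta^{7/2}$. Then $|s_+-s_-|$ is of exact order $\theta^3$.

We seek $\nu_\pm=\nu\pm\eta$, where $\eta$ is a signed measure on the three atoms. The mass constraint and (11) are equivalent to
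$$\int d\eta=0,\qquad\int\phi(s_+h)\,d\eta=\ell_+-P(s_+)=O(\theta),$$
$$\int\frac{\phi(s_+h)-\phi(s_-h)}{s_+-s_-}\,d\eta=\frac{2\beta-P(s_+)-P(s_-)}{s_+-s_-}=O(\theta^{1/2}).$$
As $\theta\to0$, the three integrands tend to $1$, $u$, and $u(1-u)/s^*$, where $u=\phi(s^*h)$. These functions are linearly independent on three distinct points. The system therefore has a solution $\eta=O(\theta^{1/2})$.

For small fixed $\theta$, the measures $\nu_\pm$ prescribe a nearly equal split of each quota between even and odd sites. By the slack assumption, this split is feasible with high probability. Select uniformly subject to it. By Lemma 7,
$$\frac{\mathrm{MSE}_t}N\to\frac12\sum_\pm s_\pm(1-\ell_\pm)=(1-\beta)(s^*-\theta^{7/2})+O(\theta^4).$$
This is less than $(1-\beta)s^*$ when $\theta$ is small. ∎

*Proof of part 2.* Rescaling $t$ and all precisions together preserves ratios of errors, so we may take $t=1/(4p)$. Let $\beta=1/4$, $g_0=1$, and $g_r=p4^p$ for $r\ne0$.

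If $|S|=j$, the diagonal entry of the projector at $r=0$ is $j/(j+g_1(p-j))$. Hence $4^{-p}\le\ell_0\le2\cdot4^{-p}$. Multiplication by units of $\mathbb Z_p$ shows that the other $\ell_r$ are equal. Since $\sum_r\ell_r=\beta p$, they equal $\ell_1=(\beta p-\ell_0)/(p-1)$.

Let $N_1=N_2=N/2$. Select class-2 sensors at random on a quarter of the sites with residue zero. In each other residue class, select class-1 sensors at random on a fraction
$$\gamma=\frac{\beta p-\ell_0/2}{p-1}\in\Big(\ell_1,\frac5{16}\Big]$$
of the sites. This is feasible with high probability. The quotas are $M_2=N/(4p)$ and $M_1=K-\ell_0N/(2p)+O(1)$.

Choose the noise levels so that $w_i=1/(\beta\sigma_i^2)$ solve (11):
$$\tfrac34\phi(s_0t)+\tfrac14\phi(s_0(t+w_2))=\ell_0,\qquad(1-\gamma)\phi(s_1t)+\gamma\phi(s_1(t+w_1))=\ell_1.$$
Positive solutions exist because $t<g_r$, $\ell_0<1/4$, and $\ell_1<\gamma$. The equations imply
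$$1<t+w_2\le\frac{4(1-\ell_0)}{1-4\ell_0}<5,\qquad g_1<t+w_1\le\frac{g_1}{\gamma-\ell_1}\le2p^216^p.$$
Thus $1<\sigma_2^2/\sigma_1^2=w_1/w_2\le4p^216^p$. By Lemma 7, this blind rule has
$$\frac{\mathrm{MSE}_t}N\to\frac1p\Big(\ell_0+\frac{(p-1)\ell_1}{g_1}\Big)\le\frac{5\ell_0}{4p}.$$

Every set of $K$ sites contains at least $K-M_1$ sites that hold no selected class-1 sensor. The values $h_x$ at all such sites sum to at most $Nt+M_2w_2\le3N/(2p)$. Therefore
$$(K-M_1)\,e_K(h)\le\frac{3N}{2p}\,e_{K-1}(h).$$
By (1), $J'(t)\ge(\ell_0/4-o(1))N$. The error of the blind rule is thus at most $(5/p+o(1))J'(t)$. ∎

## References

[1] K. Majumder, S. R. B. Pillai, and S. Mulleti, "Greedy selection for heterogeneous sensors," arXiv:2307.00840, 2023.

[2] J. Ranieri, A. Chebira, and M. Vetterli, "Near-optimal sensor placement for linear inverse problems," *IEEE Trans. Signal Process.*, 2014.

[3] H. Avron and C. Boutsidis, "Faster subset selection for matrices and applications," *SIAM J. Matrix Anal. Appl.*, 2013.

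[4] A. Nikolov, M. Singh, and U. Tantipongpipat, "Proportional volume sampling and approximation algorithms for A-optimal design," *Math. Oper. Res.*, 2022.

[5] L. C. Lau and H. Zhou, "A local search framework for experimental design," *SIAM J. Comput.*, 2022.

[6] N. Bansal and Y. Xu, "Hardness of A/E-design under partition constraints," arXiv:2608.05468, 2026.

[7] B. Farrell, "Limiting empirical singular value distribution of restrictions of discrete Fourier transform matrices," *J. Fourier Anal. Appl.*, 2011.

[8] A. M. Tulino, G. Caire, S. Shamai, and S. Verdú, "Capacity of channels with frequency-selective and time-selective fading," *IEEE Trans. Inf. Theory*, 2010.

[9] D. Kunisky, "Generic MANOVA limit theorems for products of projections," arXiv:2301.09543, 2023.

[10] Y. Chen, A. J. Goldsmith, and Y. C. Eldar, "On the minimax capacity loss under sub-Nyquist universal sampling," *IEEE Trans. Inf. Theory*, 2017.

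[11] M. Haikin, R. Zamir, and M. Gavish, "Frame moments and Welch bound with erasures," arXiv:1801.04548, 2018.

[12] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh, "A universal sampling method for reconstructing signals with simple Fourier transforms," arXiv:1812.08723, 2018.

[13] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, 2008.

[14] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Math. 1206, Springer, 1986.

[15] P. Ivanisvili, R. van Handel, and A. Volberg, "Rademacher type and Enflo type coincide," *Ann. of Math.*, 2020.

[16] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[17] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

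[18] P. Soven, "Coherent-potential model of substitutional disordered alloys," *Phys. Rev.*, 1967.
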